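# A note on which trimming functions preserve the index in the single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single functional index can be estimated by maximizing a kernel pseudo-likelihood weighted by a trimming function $\tau(y,x)$. We ask which fixed bounded $\tau\ge0$ keep the true index a maximizer of the population criterion, whatever the link. If the set of directions is rich enough and the covariate has a nondegenerate pair of projections, the answer is $\tau(y,x)=a(x)+b(y)$. Thus one may discard extreme curves or extreme responses, but not both. For a compact set of directions, under moment, density and bandwidth conditions, the same form is necessary and sufficient for strong consistency in all identified models. In particular, the estimate needs no trimming. We also determine the criteria, logarithmic or not, that use only the fitted density at the observed response and remain valid in every subpopulation. Gaussian curves are examined in detail.

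**Key words:** Conditional density, functional single index, Fisher consistency, pseudo-maximum likelihood, scoring rule, trimming.

## 1 Introduction

Single-index models avoid the curse of dimensionality by letting a response depend on a covariate through one projection. For a covariate in a Hilbert space they were introduced by Ferraty et al. (2003). The direction has been estimated from the regression function by Aït-Saïdi et al. (2008) and Chen et al. (2011), among others.

The direction can also be estimated from the conditional density, as Delecroix et al. (2003) did for vector covariates. Attaoui et al. (2011) proved the uniform convergence of the kernel conditional density estimate in the functional case. They proposed to maximize the resulting log-likelihood, weighted by a trimming function $\tau(Y_i,X_i)$ meant to remove small denominators. They left this estimate unstudied, and singled out as the essential step the proof that the true index maximizes the trimmed population criterion. In related work, a property of this kind is taken as a hypothesis (Bouaziz and Lopez, 2010, Assumption 2).

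Without trimming, the property is the information inequality behind the method of Yin and Cook (2005), and the same inequality covers weights depending on $x$ alone. The closest negative results concern forecast evaluation. Weighting the logarithmic score by a function of the response makes it improper (Gneiting and Ranjan, 2011; Diks et al., 2011), and the logarithm is essentially the only smooth proper local score (Bernardo, 1979). These results do not settle the index problem, where the competitors of the true density are not arbitrary forecasts but its own conditional expectations. Indeed, many improper scores turn out to be valid here.

We therefore ask: *for which trimming functions does the method find the index?* We know of no earlier characterization, even for vector covariates. Theorem 3.1 gives one for any given law of the covariate, provided the set of directions is rich enough. Under a mild nondegeneracy condition, $\tau$ must be additive in $x$ and $y$. Theorem 3.2 carries the answer over to the estimate itself, on compact sets of directions and under moment, density and bandwidth conditions. It requires no smoothness of the link and no lower bound on any density. Theorem 3.3 is the analogue of Bernardo's theorem for index estimation. Throughout, $\tau$ depends neither on $n$ nor on the direction, and we do not study rates or efficiency.

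Section 2 sets up the model and Section 3 contains the main results. Section 4 treats Gaussian curves and the index of the regression function. The remaining proofs are collected in the Appendix.

## 2 Model

Let $\mathcal F$ be a separable real Hilbert space, possibly of finite dimension. Let $(X_i,Y_i)_{i\ge1}$ be independent copies of a pair $(X,Y)\in\mathcal F\times\mathbb R$. We write $\mu$ for the law of $X$ and $f(y|x)$ for the conditional density of $Y$. On $\mathbb R\times\mathcal F$, "a.e." refers to $dy\,\mu(dx)$. Put
$$U_\theta=\langle\theta,X\rangle,\qquad P_\theta=\mathbb E[\,\cdot\mid U_\theta].$$
The conditional density of $Y$ given $U_\theta=\langle\theta,x\rangle$ is denoted by $f(\theta,y,x)$, so that $f(\theta,y,X)=P_\theta f(y|X)$.

We fix $\mu$ and a parameter set $\Theta\subset\mathcal F\setminus\{0\}$. A *model* consists of an index $\theta_0\in\Theta$ and a Borel link $r$ such that
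$$f(y|x)=r(y,\langle\theta_0,x\rangle).\tag{1}$$
Section 4.3 explains why an index for the regression function alone would not do.

Given kernels $K,H$ and bandwidths $h_K,h_H$, the estimate of Attaoui et al. (2011) is
$$\hat f(\theta,y,x)=\frac{\sum_{i=1}^nK(\langle x-X_i,\theta\rangle/h_K)\,H((y-Y_i)/h_H)}{h_H\sum_{i=1}^nK(\langle x-X_i,\theta\rangle/h_K)}.$$
Their pseudo-likelihood and its population version are
$$\hat L(\theta)=\frac1n\sum_{i=1}^n\tau(Y_i,X_i)\log\hat f(\theta,Y_i,X_i),\qquad L(\theta)=\mathbb E[\tau(Y,X)\log f(\theta,Y,X)].$$
No observation is left out of $\hat f$. We denote by $\hat\theta$ any maximizer of $\hat L$ on $\Theta$.

To avoid integrability conditions we work with
$$D(\theta)=\mathbb E\Big[\tau(Y,X)\log\frac{f(Y|X)}{f(\theta,Y,X)}\Big],$$
which equals $L(\theta_0)-L(\theta)$ whenever $L$ is finite. We call $\tau$ *valid* if $D\ge0$ on $\Theta$ in every model.

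A model is *$\tau$-identified* if $\theta_0$ is the only $\theta\in\Theta$ such that $f(\theta,y,x)=f(y|x)$ a.e. on $\{\tau>0\}$. For $\tau\equiv1$, this just means that the index in (1) is unique in $\Theta$.

## 3 Main results

The letter $C$ stands for constants that may change from line to line, and $f_0$ is the standard normal density.

### 3.1 The population criterion

Let $\mathcal G$ be the $\sigma$-field of events that can be read from every projection. That is, a Borel set $A\subset\mathcal F$ belongs to $\mathcal G$ if, for each $\theta\in\Theta$, it coincides up to a $\mu$-null set with $\{x:\langle\theta,x\rangle\in B_\theta\}$ for some Borel set $B_\theta$. We use the following assumptions.

**(H1)** $\tau$ is Borel, bounded and nonnegative.

**(H2)** One of the following holds:

- (a) the scalar multiples of the elements of $\Theta$ are dense in $\mathcal F$;
- (b) $\Theta$ is convex, its linear span is dense, and $\mathbb E e^{\langle v,X\rangle}<\infty$ for every $v\in\mathcal F$.

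**(H3)** For some $\theta',\theta''\in\Theta$, the pair $(U_{\theta'},U_{\theta''})$ has a density that is positive on a connected open set and zero outside it.

*Comments on the assumptions.* Condition (H2)(a) covers the unit sphere and the usual normalization $\langle\theta,e_1\rangle=1$, with no restriction on $X$. Condition (H2)(b) allows compact sets of arbitrarily small diameter. Condition (H3) makes $\mathcal G$ trivial. It holds for a Gaussian $X$ with injective covariance as soon as $\Theta$ contains two linearly independent vectors. A nontrivial $\mathcal G$ occurs, for instance, when the curves form two clusters that every $\theta\in\Theta$ separates.

**Theorem 3.1** *Under (H1) and (H2), $\tau$ is valid if and only if*
$$\tau(y,x)=a(x)+b(y,x)\quad\text{a.e.},\tag{2}$$
*where $a$ and $b$ are bounded Borel functions and $b(y,\cdot)$ is $\mathcal G$-measurable for every $y$. In that case, $D(\theta)>0$ for all $\theta\in\Theta\setminus\{\theta_0\}$ in every $\tau$-identified model.*

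For a nondegenerate covariate the condition takes a simpler form.

**Corollary 3.1** *Under (H1)–(H3), $\tau$ is valid if and only if $\tau(y,x)=a(x)+b(y)$ a.e. In particular:*

1. *an indicator is valid if and only if it is a.e. a function of $x$ alone or of $y$ alone;*
2. *if a valid $\tau$ vanishes outside $T\times S$, with $T$ bounded and $\mu(S)<1$, then $\tau=0$ a.e.*

**Proof of Theorem 3.1.** Write $p=f(y|X)$, $q=f(\theta,y,X)$ and $k(p,q)=p\log(p/q)-p+q$. Then $0\le k(p,q)\le(p-q)^2/q$, and $k$ vanishes only when $p=q$. We start from
$$D(\theta)=\mathbb E\!\int\tau(y,X)\,k(p,q)\,dy+\mathbb E\!\int\tau(y,X)\,(p-q)\,dy.\tag{3}$$
The last term is at most $2\sup\tau$ in absolute value, so $D$ is always well defined in $(-\infty,\infty]$.

Suppose that (2) holds. The function $a$ contributes nothing to the last term of (3), because $\int(p-q)\,dy=0$. Neither does $b$, because $b(y,X)$ is a function of $U_\theta$ and $q=P_\theta p$. This proves validity and the final assertion.

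For the converse, let $\mathcal S$ be the set of $s\in C_c^\infty(\mathbb R)$ with $\int s=0$. Let $\mathcal W$ be the set of functions $u\mapsto\cos tu$ and $u\mapsto\sin tu$ with $t\neq0$. For $s\in\mathcal S$, $w\in\mathcal W$ and small $|\varepsilon|$, consider the link
$$r(y,u)=f_0(y)+\varepsilon s(y)w(u).\tag{4}$$
Put $W=w(U_{\theta_0})$ and $g_s(x)=\int\tau(y,x)s(y)\,dy$. Then (3) gives
$$D(\theta)=\varepsilon\,\mathbb E[g_s(X)(W-P_\theta W)]+O(\varepsilon^2).\tag{5}$$
If the coefficient of $\varepsilon$ is nonzero for some $s,w,\theta_0,\theta$, a small $\varepsilon$ of the opposite sign makes $D(\theta)<0$. If it always vanishes, the next two lemmas give (2). ∎

**Lemma 3.1** *Assume (H2) and let $g$ be a bounded Borel function on $\mathcal F$. Suppose that $\mathbb E[g(X)(W-P_\theta W)]=0$ for all $\theta,\theta_0\in\Theta$ and all $W=w(U_{\theta_0})$ with $w\in\mathcal W$. Then $g$ is $\mathcal G$-measurable.*

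**Lemma 3.2** *Assume (H1) and let $\mathcal A$ be a $\sigma$-field of Borel subsets of $\mathcal F$. If $g_s$ is $\mathcal A$-measurable for all $s\in\mathcal S$, then (2) holds with $\mathcal A$ in place of $\mathcal G$.*

**Remark 3.1** Subtracting $\mathbb E\int\tau(y,X)f(\theta,y,X)\,dy$ from $L(\theta)$ removes the last term of (3), for any $\tau$. This is the correction used in local likelihood (Hjort and Jones, 1996). Theorem 3.1 says exactly when it can be omitted.

### 3.2 Almost sure convergence of the estimate

One would normally trim in $x$ to control the denominator of $\hat f$, and in $y$ to control the logarithm. Corollary 3.1 forbids doing both. We now show that neither is needed. Fix a unit vector $e_1$ and put $X^\perp=X-\langle e_1,X\rangle e_1$.

**(U1)** $\Theta$ is a compact subset of $\{\theta:\langle\theta,e_1\rangle=1\}$, and $\mathbb E\|X\|^2<\infty$. Given $X^\perp$, the variable $\langle e_1,X\rangle$ has a density bounded by a constant.

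**(U2)** $f(y|x)$ is bounded and $\mathbb EY^2<\infty$.

**(U3)** $K$ and $H$ are compactly supported Lipschitz probability densities, positive at $0$.

**(U4)** The bandwidths lie in $(0,1]$ and tend to $0$. The set $\Theta$ is covered by $d_n$ balls centred in $\Theta$, of radius $r_n=o(h_K^2h_H)$, and
$$\frac{\log n+\log d_n}{nh_Kh_H}\to0.$$

**Remark 3.2** Let $X$ be Gaussian with an injective covariance operator having eigenbasis $(e_j)$, let $\dim\mathcal F\ge2$, and take
$$\Theta=\Big\{e_1+\sum_{j\ge2}t_je_j:\ |t_j|\le2^{-j}\Big\}.\tag{6}$$
Then (H2), (H3), (U1) and the density condition in part (iii) below all hold. With $r_n=n^{-2}$ we have $\log d_n=O(\log^2n)$. Hence (U4) holds for bandwidths tending to $0$ with $nh_Kh_H/\log^2n\to\infty$.

**Theorem 3.2** *Assume (H1), (U1), (U3) and (U4).*

*(i) Under (U2), whether or not (1) holds, $L$ is finite and continuous on $\Theta$, and $\sup_\Theta|\hat L-L|\to0$ a.s.*

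*(ii) If $\tau$ has the form (2), then $\|\hat\theta-\theta_0\|\to0$ a.s. in every $\tau$-identified model satisfying (U2).*

*(iii) Assume also (H2), and that $(U_\theta,U_{\theta'})$ has a density for all distinct $\theta,\theta'\in\Theta$. If $\tau$ does not have the form (2), there is a $\tau$-identified model, satisfying (U2) and with a $C^\infty$ link, in which $\liminf_n\|\hat\theta-\theta_0\|>0$ a.s.*

Taking $\tau\equiv1$ gives the following consequence.

**Corollary 3.2** *Assume (U1)–(U4), and that (1) holds for a unique $\theta_0\in\Theta$. Then the untrimmed pseudo-maximum likelihood estimate converges to $\theta_0$ a.s.*

**Proof of Theorem 3.2.** Let $Z(\theta)$ stand for either $(U_\theta,Y)$ or $U_\theta$, and let $Z_i(\theta)$ be its sample copies. Let $\psi_\theta$ be its density and $\hat\psi_\theta$ the kernel estimate built from $K$ and $H$, or from $K$ alone. The value $\hat f(\theta,Y_i,X_i)$ is the ratio of the two quantities $\hat\psi_\theta(Z_i(\theta))$, so we may treat them separately. Put $\ell_\delta(t)=\log\max(t,\delta)$. The next lemmas hold for both choices of $Z$.

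**Lemma 3.3** *Under (U1)–(U4), for all $n$, all $\theta\in\Theta$ and all $\delta\in(0,1)$,*
$$\frac1n\#\{i\le n:\hat\psi_\theta(Z_i(\theta))<\delta\}\le C\sqrt\delta\,\Big(1+\frac1n\sum_{i=1}^n(\|X_i\|^2+Y_i^2)\Big),$$
*and $\mathbb P(\psi_\theta(Z(\theta))<\delta)\le C\sqrt\delta$.*

**Lemma 3.4** *Under (H1) and (U1)–(U4), fix $\delta\in(0,1)$ and put*
$$\hat M(\theta)=\frac1n\sum_{i=1}^n\tau(Y_i,X_i)\,\ell_\delta\big(\hat\psi_\theta(Z_i(\theta))\big),\qquad M(\theta)=\mathbb E\big[\tau(Y,X)\,\ell_\delta\big(\psi_\theta(Z(\theta))\big)\big].$$
*Then $M$ is finite and continuous, and $\sup_\Theta|\hat M-M|\to0$ a.s.*

We have $\ell_\delta(t)-\log t=\int_0^\delta\mathbf 1\{t<z\}\,dz/z$. By Lemma 3.3 and the strong law, replacing $\ell_\delta$ by $\log$ changes $\hat M$ and $M$ by at most $C\sqrt\delta$, uniformly in $\theta$, almost surely for large $n$. Part (i) follows from Lemma 3.4 on letting $\delta\to0$ along a sequence.

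By (i) and compactness, the distance from $\hat\theta$ to the closed set $\arg\max_\Theta L$ tends to $0$ a.s. In (ii) this set is $\{\theta_0\}$, by the direct part of Theorem 3.1, which did not use (H2).

In (iii), the proof of Theorem 3.1 provides a model (4) with $\theta_0\notin\arg\max_\Theta L$ and with $g_s(X)$ not a.s. zero. It satisfies (U2), so only identification remains to be checked. Let $\theta\ne\theta_0$. The level sets of $w$ are countable and $(U_{\theta_0},U_\theta)$ has a density, so $W\ne P_\theta W$ a.s. Moreover, $\tau s$ is not a.e. zero. Hence $p-q=\varepsilon s(y)(W-P_\theta W)$ does not vanish a.e. on $\{\tau>0\}$. ∎

### 3.3 General local criteria

Small fitted densities may also be handled by flooring them or by dropping the corresponding terms. All such devices lead to a criterion
$$L_\rho(\theta)=\mathbb E\,\rho\big(Y,X,f(\theta,Y,X)\big).$$
We make one assumption on $\rho$.

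**(L)** The function $\rho(y,x,z)$ is Borel on $\mathbb R\times\mathcal F\times(0,\infty)$, left-continuous in $z$, and bounded when $z$ stays in a compact subset of $(0,\infty)$.

Call a model *bounded* if, for some bounded interval $T$, its link vanishes for $y\notin T$ and lies between two positive constants for $y\in T$. We call $\rho$ *valid* if $\theta_0$ maximizes $L_\rho$ on $\Theta$ in every bounded model. It is *valid in every subpopulation* if this remains true when $\mu$ is replaced by $\mu(\cdot\mid A)$, for each Borel set $A$ with $\mu(A)>0$.

**Theorem 3.3** *Assume (H2), (H3) and (L).*

*(i) If $\rho$ is valid, then for a.e. $(y,x)$ and all $z>0$,*
$$\rho(y,x,z)=a(x)\log z+\Phi(y,z)+c(y,x),\tag{7}$$
*where $a$ and $c$ are bounded Borel functions and $\Phi$ satisfies (L).*

*(ii) $\rho$ is valid in every subpopulation if and only if it has a representation (7) in which $a\ge0$ and $z\mapsto z\Phi(y,z)$ is convex for a.e. $y$.*

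*(iii) If $\rho=\Phi(y,z)$ does not depend on $x$, then it is valid if and only if $z\mapsto z\Phi(y,z)$ is convex for a.e. $y$.*

**Corollary 3.3** *Assume (H1)–(H3) and let $\delta\in(0,1)$. Each of the criteria $\tau(y,x)\log\max(z,\delta)$ and $\tau(y,x)\log(z+\delta)$ is valid if and only if $\tau$ is a.e. a function of $y$ alone. The criterion $\mathbf 1\{z>\delta\}\log z$ is not valid.*

## 4 Some applications and comments

In Sections 4.1 and 4.2, $X$ is centred Gaussian with injective covariance operator $\Sigma$, and $\dim\mathcal F\ge2$. We say that $\theta_0\neq0$ is *stationary* if $t\mapsto L(\theta_0+tv)$ has derivative zero at $t=0$ for every $v\in\mathcal F$.

### 4.1 The functional linear model

The counterexamples (4) have weak signals, but the failure also occurs in the simplest model, with symmetric trimming.

**Proposition 4.1** *Let $Y=\langle\theta_0,X\rangle+N$, where $\theta_0\neq0$ and $N$ is standard normal and independent of $X$. Let*
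$$\tau(y,x)=\mathbf 1\{\|x\|\le R,\ |y|\le c\},\qquad R>0,\quad c\ge R\|\theta_0\|.$$
*Then $\theta_0$ is stationary if and only if it is an eigenvector of $\Sigma$.*

For example, let $X$ be Brownian motion in $L^2[0,1]$, whose eigenvalues are simple. Take $\Theta$ as in (6), and any $\theta_0\ne e_1$ in $\Theta$ with $|t_j|\le2^{-j-1}$ for all $j\ge2$. The proof gives a direction $v$ with nonzero derivative that involves only two eigenvectors. For small $|t|$, a multiple of $\theta_0+tv$ therefore lies in $\Theta$, and $\theta_0$ does not maximize $L$ on $\Theta$.

Under (U3) and (U4), Theorem 3.2(i) then shows that the trimmed estimate is inconsistent for every such $R$ and $c$, however large. By Corollary 3.2, the untrimmed estimate is consistent.

### 4.2 Finite and infinite dimension

One might ask only that the true index be stationary. This weaker requirement separates vectors from curves. Call a link *smooth* if $r(y,u)/f_0(y)$ is bounded, bounded away from zero, and has uniformly bounded first and second derivatives in $u$.

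**Proposition 4.2** *Under (H1), the index is stationary for every $\theta_0\ne0$ and every smooth link if and only if, a.e.,*
$$\tau(y,x)=\begin{cases}a(x)+b\big(y,\|\Sigma^{-1/2}x\|\big)&\text{if }\dim\mathcal F<\infty,\\[2pt] a(x)+b(y)&\text{if }\dim\mathcal F=\infty,\end{cases}$$
*for some bounded Borel functions $a$ and $b$.*

For Gaussian vectors, trimming the response together with the Mahalanobis distance thus preserves stationarity, by a symmetry of the kind used by Li and Duan (1989). For Gaussian curves no such choice exists.

### 4.3 On the index of the regression function

Attaoui et al. (2011) define the index through $\mathbb E[Y|X]=\mathbb E[Y|U_{\theta_0}]$, which is weaker than (1). Under that definition alone, no trimming function works.

**Proposition 4.3** *Assume (H1), that $\tau$ is not a.e. zero, and that $(U_{\theta_0},U_{\theta_1})$ has a density. Then there is a response with a bounded smooth conditional density such that $\mathbb E[Y|X]$ is a smooth strictly increasing function of $U_{\theta_0}$, and yet $L(\theta_1)>L(\theta_0)$.*

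## 5 Appendix

**Proof of Lemma 3.1.** This is a Cramér–Wold argument; see Cuesta-Albertos et al. (2007) for the use of analyticity with few directions. Fix $\theta\in\Theta$ and put
$$G=g(X)-P_\theta g(X),\qquad\chi(v)=\mathbb E[Ge^{i\langle v,X\rangle}].$$
Since $P_\theta$ is self-adjoint, the hypothesis gives $\chi(t\theta_0)=0$ for all $t\in\mathbb R$ and $\theta_0\in\Theta$. Under (H2)(a), continuity gives $\chi\equiv0$.

Under (H2)(b), take $\theta_1,\dots,\theta_m\in\Theta$. The function $(t_j)\mapsto\chi(\sum t_j\theta_j)$ extends to an entire function, and it vanishes on the positive orthant because $\Theta$ is convex. Hence $\chi$ vanishes on the span of $\Theta$, and then everywhere.

Uniqueness of Fourier transforms yields $G=0$ a.s. This holds for each $\theta\in\Theta$, so every set $\{g>t\}$ belongs to $\mathcal G$. ∎

**Proof of Lemma 3.2.** Let $\kappa$ be a smooth compactly supported probability density. Put $a(x)=\int\tau(y,x)\kappa(y)\,dy$ and
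$$b(y,x)=\limsup_{m\to\infty}\int\tau(y',x)\{m\kappa(m(y'-y))-\kappa(y')\}\,dy'.$$
Each integral is of the form $g_s(x)$ with $s\in\mathcal S$, so $b(y,\cdot)$ is $\mathcal A$-measurable. By Lebesgue's differentiation theorem, $\tau=a+b$ for every $x$ and almost every $y$. ∎

**Proof of Corollary 3.1.** A set in $\mathcal G$ gives an identity $\mathbf 1_{B'}(u')=\mathbf 1_{B''}(u'')$, valid almost everywhere on the open set in (H3). By Fubini's theorem, the common value is almost everywhere constant on each rectangle in that set. By connectedness it is constant on the whole set. Thus $\mathcal G$ is trivial, and $b(y,x)$ can be replaced in (2) by $\mathbb Eb(y,X)$.

Under $f_0(y)\,dy\,\mu(dx)$, the variables $a(x)$ and $b(y)$ are independent. If neither is constant, the support of their sum has at least three points. This proves the first assertion. For the second, the values $y\notin T$ force $a$ to be a.e. constant. The values $x\notin S$ then force $a+b=0$ a.e. ∎

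The next two proofs are written for $Z=(U_\theta,Y)$. For $Z=U_\theta$, delete the second coordinate.

**Proof of Lemma 3.3.** Choose $\kappa\in(0,1]$ such that $K,H\ge\kappa$ on $[-\kappa,\kappa]$. Partition the plane into rectangles of sides $\kappa h_K$ and $\kappa h_H$. If the rectangle containing $Z_i$ holds $m$ sample points, including $Z_i$ itself, then
$$\hat\psi_\theta(Z_i)\ge\frac{\kappa^2m}{nh_Kh_H}.$$
A rectangle containing a point with $\hat\psi_\theta(Z_i)<\delta$ therefore holds at most $\delta nh_Kh_H/\kappa^2$ points.

For $R\ge1$, at most $16R^2/(\kappa^2h_Kh_H)$ rectangles meet $[-R,R]^2$. The proportion in the lemma is thus at most
$$\frac{16R^2\delta}{\kappa^4}+\frac1{nR^2}\sum_{i=1}^n|Z_i|^2.$$
Similarly, $\mathbb P(\psi_\theta(Z)<\delta)\le4R^2\delta+\mathbb E|Z|^2/R^2$. Take $R=\delta^{-1/4}$ and use the boundedness of $\Theta$. ∎

**Proof of Lemma 3.4.** The quantity $\hat M$ is a weighted and floored version of the resubstitution entropy estimate of Ahmad and Lin (1976). Put $\bar\psi_\theta=\mathbb E\hat\psi_\theta$ and
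$$M_n(\theta)=\mathbb E\big[\tau(Y,X)\,\ell_\delta\big(\bar\psi_\theta(Z(\theta))\big)\big].$$

*Bias.* Let $\nu(\cdot\mid X^\perp)$ be the conditional density of $(\langle e_1,X\rangle,Y)$. It is bounded by (U1) and (U2). Since $\langle\theta,e_1\rangle=1$,
$$\psi_\theta(u,y)=\mathbb E\,\nu\big(u-\langle\theta,X^\perp\rangle,\,y\mid X^\perp\big).$$
Hence $\psi_\theta\le C$ and $\bar\psi_\theta\le C$. Also, by dominated convergence,
$$\sup_\theta\|\psi_\theta(\cdot+z)-\psi_\theta\|_1\le\mathbb E\|\nu(\cdot+z\mid X^\perp)-\nu(\cdot\mid X^\perp)\|_1\to0\qquad(z\to0).$$
It follows that $\sup_\theta\|\bar\psi_\theta-\psi_\theta\|_1\to0$. The function $\ell_\delta$ is $1/\delta$-Lipschitz and $\psi_\theta\le C$, so $\sup_\Theta|M_n-M|\to0$.

*Discretization.* By (U3),
$$|\hat\psi_\theta(Z_i(\theta))-\hat\psi_{\theta'}(Z_i(\theta'))|\le\frac{C\|\theta-\theta'\|}{h_K^2h_H}\Big(\|X_i\|+\frac1n\sum_{j=1}^n\|X_j\|\Big).$$
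So $\hat M$ is a.s. Lipschitz with constant $O(1/(h_K^2h_H))$, and the same computation applies to $M_n$. In particular, $M$ is continuous as a uniform limit of continuous functions. By (U4), it remains to show that $\hat M-M_n\to0$ uniformly over the $d_n$ centres.

*Fluctuation.* For fixed $\theta$, $z$ and $\eta>0$, Bernstein's inequality and $\psi_\theta\le C$ give
$$\mathbb P(|\hat\psi_\theta(z)-\bar\psi_\theta(z)|>\eta)\le2\exp(-c_\eta nh_Kh_H),$$
where $c_\eta>0$ does not depend on $\theta$, $z$ or $n$. For large $n$ we have $h_Kh_H\ge1/n$, so both functions are $Cn^2$-Lipschitz in $z$. Apply the bound on a grid of mesh $n^{-3}$ in $[-n,n]^2$, which has $O(n^8)$ points. By (U4) and the Borel–Cantelli lemma, $\hat\psi_\theta-\bar\psi_\theta\to0$ a.s., uniformly over this square and over the centres.

By the moment conditions, almost surely all $Z_i(\theta)$ with $i\le n$ and $\theta\in\Theta$ lie in the square for large $n$. We may therefore replace $\hat\psi_\theta$ by $\bar\psi_\theta$ in $\hat M$. What remains is an average of independent, uniformly bounded variables with mean $M_n(\theta)$. Hoeffding's inequality, $\log d_n=o(n)$ and the Borel–Cantelli lemma finish the proof. ∎

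**Proof of Theorem 3.3.** Since $\rho$ need not be differentiable, we smooth it by averaging over models. A *test pair* $(I,\eta)$ consists of a bounded interval $I$ and a smooth probability density $\eta$ with compact support in $(0,1/(2|I|))$.

Take test pairs $(I,\eta)$ and $(J,\zeta)$ with $I\cap J=\emptyset$, and a bounded Borel function $w$. Let $T$ be a bounded interval containing $I\cup J$, with $|T|>|I|+|J|$. For $z\in\operatorname{supp}\eta$ and $z'\in\operatorname{supp}\zeta$, set
$$r(y,u)=z+\frac{\varepsilon w(u)}{|I|}\quad(y\in I),\qquad r(y,u)=z'-\frac{\varepsilon w(u)}{|J|}\quad(y\in J).\tag{8}$$
On the rest of $T$, let $r$ be the positive constant that makes the total mass one. This constant does not depend on $u$, so only $I$ and $J$ contribute to $L_\rho(\theta_0)-L_\rho(\theta)$. For small $|\varepsilon|$ these models are bounded. Let $\Delta(\varepsilon)$ be the average of $L_\rho(\theta_0)-L_\rho(\theta)$ with respect to $\eta(z)\zeta(z')\,dz\,dz'$. Validity implies $\Delta(\varepsilon)\ge0$.

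*Part (i).* Put $W=w(U_{\theta_0})$, $\alpha=\varepsilon W/|I|$ and $\beta=\varepsilon P_\theta W/|I|$. A point $y\in I$ contributes to $\Delta(\varepsilon)$ the expectation of
$$\begin{aligned}&\int\eta(z)(z+\alpha)\{\rho(y,X,z+\alpha)-\rho(y,X,z+\beta)\}\,dz\\&\qquad=\int\rho(y,X,z)\{z\eta(z-\alpha)-(z+\alpha-\beta)\eta(z-\beta)\}\,dz\\&\qquad=-(\alpha-\beta)\int\rho(y,X,z)\,(z\eta(z))'\,dz+O(\varepsilon^2).\end{aligned}$$
The remainder is uniform by (L). Define
$$g_{I,\eta}(x)=-\frac1{|I|}\int_I\int\rho(y,x,z)\,(z\eta(z))'\,dz\,dy.$$
Then
$$\Delta(\varepsilon)=\varepsilon\,\mathbb E[(g_{I,\eta}-g_{J,\zeta})(X)\,(W-P_\theta W)]+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ must vanish. By Lemma 3.1 and the triviality of $\mathcal G$, the function $g_{I,\eta}-g_{J,\zeta}$ is $\mu$-a.e. constant.

Any two test pairs can be compared with a third whose interval is disjoint from both. So there is one bounded function $a$ such that $g_{I,\eta}-\mathbb Eg_{I,\eta}(X)=a$, $\mu$-a.e., for every test pair. By subdividing $I$, this extends to every bounded interval $I$ and every smooth density $\eta$ compactly supported in $(0,\infty)$.

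Put $\Phi(y,z)=\mathbb E\rho(y,X,z)$, which satisfies (L), and $\tilde\rho=\rho-\Phi-a\log z$. Since $-\int(\log z)\,(z\eta(z))'\,dz=1$, we obtain
$$\int_I\int\tilde\rho(y,x,z)\,(z\eta(z))'\,dz\,dy=0\qquad\text{for }\mu\text{-a.e. }x.$$
The functions $z\eta(z)$ span $C_c^\infty(0,\infty)$. Use rational intervals and a countable $C^1$-dense family of such functions on each compact interval $[1/m,m]$. It follows that $\tilde\rho(y,x,\cdot)$ has distributional derivative zero for a.e. $(y,x)$. Being left-continuous, it is constant. This is (7), with $c(y,x)=\tilde\rho(y,x,1)$.

*Sufficiency in (ii) and (iii).* Put $\Psi(y,z)=z\Phi(y,z)$. With $p$ and $q$ as in (3), we have $\mathbb E[p\,\Phi(y,q)]=\mathbb E\Psi(y,q)$. Hence, in any subpopulation, (7) gives
$$L_\rho(\theta_0)-L_\rho(\theta)=\mathbb E\int_Ta(X)\,k(p,q)\,dy+\int_T\mathbb E[\Psi(y,p)-\Psi(y,q)]\,dy.\tag{9}$$
The first term is nonnegative when $a\ge0$. The second is nonnegative by Jensen's inequality when $\Psi(y,\cdot)$ is convex; this is the data processing argument of Csiszár (1967).

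*Necessity in (ii) and (iii).* Start from (7). Moving a constant multiple of $\log z$ into $\Phi$, we may assume that $a\ge0$ and $\operatorname{ess\,inf}a=0$. Fix $\gamma>0$ and work in the subpopulation $A=\{a\le\gamma\}$. In case (iii) we take $a=0$, so that $A=\mathcal F$.

Put $\Psi_\gamma(y,z)=\Psi(y,z)+\gamma z\log z$. Since $\mathbb Ek(p,q)=\mathbb E[p\log p-q\log q]$, validity and (9) imply
$$\int_T\mathbb E[\Psi_\gamma(y,p)-\Psi_\gamma(y,q)]\,dy\ge0.\tag{10}$$
Take $(\theta_0,\theta)=(\theta',\theta'')$ from (H3), and $w=\arctan$. The pair of projections still has a density in the subpopulation, so
$$\sigma^2:=\mathbb E[W^2-(P_\theta W)^2]=\mathbb E(W-P_\theta W)^2>0.$$
Let $\Lambda_\eta(y)=\int\Psi_\gamma(y,z)\eta''(z)\,dz$, and average (10) over the models (8). Since $\mathbb E\alpha=\mathbb E\beta$, a point $y\in I$ contributes
$$\mathbb E\int\Psi_\gamma(y,z)\{\eta(z-\alpha)-\eta(z-\beta)\}\,dz=\frac{\varepsilon^2\sigma^2}{2|I|^2}\Lambda_\eta(y)+O(|\varepsilon|^3).$$
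Therefore
$$\frac1{|I|^2}\int_I\Lambda_\eta+\frac1{|J|^2}\int_J\Lambda_\zeta\ge0.$$
Multiply by $|I|$ and shrink $I$ to a Lebesgue point of $\Lambda_\eta$, keeping $(J,\zeta)$ fixed away from that point. This gives $\Lambda_\eta\ge0$ a.e.

Let $\gamma\to0$ along a sequence and use a countable $C^2$-dense family of densities $\eta$. For a.e. $y$, the second distributional derivative of $\Psi(y,\cdot)$ is then nonnegative. So $\Psi(y,\cdot)$ equals a convex function almost everywhere, and everywhere by left-continuity. ∎

**Proof of Corollary 3.3.** Let $\varphi(z)$ be $\log\max(z,\delta)$ or $\log(z+\delta)$. The function $z\varphi(z)$ is convex, so weights depending on $y$ alone are valid.

Conversely, suppose that $\tau\varphi$ is valid. In (7), subtract the value at $z=1$ and then centre in $x$. For a.e. $(y,x)$ and all $z$, this gives
$$\{\tau(y,x)-\mathbb E\tau(y,X)\}\{\varphi(z)-\varphi(1)\}=\{a(x)-\mathbb Ea(X)\}\log z.$$
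The function $\varphi-\varphi(1)$ is not a multiple of $\log$, so the first factor vanishes.

Finally, $z\,\mathbf 1\{z>\delta\}\log z$ is discontinuous at $\delta$, hence not convex, and Theorem 3.3(iii) applies. ∎

**Notation for Gaussian curves.** Write $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where the $e_j$ are orthonormal eigenvectors of $\Sigma$ and the $\xi_j$ are independent standard normal variables. Since $L$ is invariant under rescaling of $\theta$, stationarity need only be checked for $v$ with $\langle\Sigma\theta_0,v\rangle=0$. For such $v$, the variables $U=U_{\theta_0}$ and $V=U_v$ are independent. Given $U+tV$, the variable $U$ is normal with mean $c_t(U+tV)$ and variance $\sigma_t^2$, where
$$c_t=1+O(t^2),\qquad\sigma_t^2=O(t^2).\tag{11}$$

**Proof of Proposition 4.1.** Here $f(\theta_0+tv,\cdot,X)$ is the normal density with mean $c_t(U+tV)$ and variance $1+\sigma_t^2$. Put $m(u)=\mathbb P(|u+N|\le c)$. Since $\tau$ has bounded support, we may differentiate under the expectation:
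$$\frac d{dt}L(\theta_0+tv)\Big|_{t=0}=\mathbb E[\tau(Y,X)(Y-U)V]=\mathbb E[\mathbf 1\{\|X\|\le R\}\,m'(U)\,V].\tag{12}$$

Suppose that $\theta_0$ is an eigenvector. Then $v\perp\theta_0$. Changing the sign of the component of $X$ orthogonal to $\theta_0$ preserves the law of $X$, its norm and $U$, and it changes the sign of $V$. So (12) vanishes.

Otherwise, write $U=\sum_l\beta_l\xi_l$. There are $i,j$ with $\lambda_i>\lambda_j$ and $\beta_i\beta_j\ne0$. Choose $v$ such that $V=\beta_j\xi_i-\beta_i\xi_j$, which is uncorrelated with $U$. In polar coordinates $(\xi_i,\xi_j)=\varrho(\cos\omega,\sin\omega)$,
$$U=U_*+\varrho(\beta_i\cos\omega+\beta_j\sin\omega),\qquad V=\partial_\omega U,\qquad\|X\|^2=Q+\varrho^2(\lambda_i\cos^2\omega+\lambda_j\sin^2\omega),$$
where $U_*$ and $Q$ depend only on the other scores. Conditionally on those scores and on $\varrho$, expression (12) is $(2\pi)^{-1}$ times the integral of $\partial_\omega m(U)$ over $\{\omega:\|X\|\le R\}$. This integral is zero unless
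$$\lambda_j\varrho^2<R^2-Q<\lambda_i\varrho^2,\tag{13}$$
which is an event of positive probability.

On that event, the domain is $[\omega_0,\pi-\omega_0]\cup[\pi+\omega_0,2\pi-\omega_0]$ for some $\omega_0\in(0,\pi/2)$. With $A=\varrho\beta_i\cos\omega_0$ and $B=\varrho\beta_j\sin\omega_0$, the integral equals
$$\begin{aligned}&m(U_*-A+B)-m(U_*+A+B)+m(U_*+A-B)-m(U_*-A-B)\\&\qquad=-\int_{-A}^{A}\int_{-B}^{B}m''(U_*+z+z')\,dz'\,dz.\end{aligned}$$
The four values $U_*\pm A\pm B$ are projections of points of norm $R$, so they lie in $[-c,c]$. On that interval,
$$m''(u)=-(c-u)f_0(c-u)-(c+u)f_0(c+u)<0.$$
Throughout (13), the integral is thus nonzero and has the sign of $\beta_i\beta_j$. Hence (12) is nonzero. ∎

**Proof of Proposition 4.2.** For a smooth link and $|t|\le1$, (11) and Taylor's formula give
$$|f(\theta_0+tv,y,X)-r(y,U)-tV\partial_ur(y,U)|\le Ct^2(1+U^2+V^2)f_0(y).$$
The first term of (3) is then $O(t^2)$, and so
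$$\frac d{dt}L(\theta_0+tv)\Big|_{t=0}=\mathbb E\Big[V\int\tau(y,X)\,\partial_ur(y,U)\,dy\Big].\tag{14}$$
A term $a(x)$ contributes nothing to (14), because $\int\partial_ur\,dy=0$. A term $b(y)$ contributes nothing, because $V$ is centred and independent of $U$. In finite dimension, a reflection of $\Sigma^{-1/2}X$ changes the sign of $V$ while fixing $U$ and $\|\Sigma^{-1/2}X\|$. This proves sufficiency.

Conversely, apply (14) to the links (4). For all $s\in\mathcal S$ and all $\theta_0,v$ as above, we get $\mathbb E[g_s(X)Ve^{iU}]=0$. For a finite $d$ with $2\le d\le\dim\mathcal F$, put
$$\chi_d(z)=\mathbb E\Big[g_s(X)\exp\Big(i\sum_{j\le d}z_j\xi_j\Big)\Big],\qquad z\in\mathbb R^d.$$
The derivatives of $\chi_d$ tangent to spheres centred at $0$ vanish, so $\chi_d$ is radial. Hence $\mathbb E[g_s(X)\mid\xi_1,\dots,\xi_d]$ is a function of $\xi_1^2+\dots+\xi_d^2$.

If $\dim\mathcal F=d$, this says that $g_s$ is a.e. a function of $\|\Sigma^{-1/2}x\|$. If the dimension is infinite, martingale convergence shows that $g_s(X)$ is a.s. invariant under finite permutations of the scores. It is then constant by the Hewitt–Savage law. In both cases Lemma 3.2 concludes, with $\mathcal A$ the corresponding $\sigma$-field enlarged by the null Borel sets. ∎

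**Proof of Proposition 4.3.** Let $s(y)=f_0(y)(\cos y-e^{-1/2})$, so that $\int s=\int ys(y)\,dy=0$ and $s\ne0$ a.e. For small $\varepsilon>0$, consider the two conditional densities
$$f_0(y)\pm\varepsilon s(y)\arctan\langle\theta_1,x\rangle.$$
Apply (3), with true index $\theta_1$, to $L(\theta_1)-L(\theta_0)$. The last term takes opposite values for the two signs. The first term is strictly positive for both, because the joint density gives $\arctan U_{\theta_1}\ne P_{\theta_0}\arctan U_{\theta_1}$ a.s. So $L(\theta_1)>L(\theta_0)$ for at least one sign.

Add $\delta f_0(y)\sin y\,\arctan\langle\theta_0,x\rangle$ to that density. All ratios to $f_0$ stay bounded and bounded away from zero, so the strict inequality persists for small $\delta>0$. The regression function becomes $\mathbb E[Y|X]=\delta e^{-1/2}\arctan U_{\theta_0}$. ∎

## References

Ahmad, I.A., Lin, P.E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. *IEEE Trans. Inform. Theory* 22, 372–375.

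Aït-Saïdi, A., Ferraty, F., Kassa, R., Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* 42, 475–494.

Attaoui, S., Laksaci, A., Ould Saïd, E. (2011). A note on the conditional density estimate in the single functional index model. *Statist. Probab. Lett.* 81, 45–53.

Bernardo, J.M. (1979). Expected information as expected utility. *Ann. Statist.* 7, 686–690.

Bouaziz, O., Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. *Bernoulli* 16, 514–542.

Chen, D., Hall, P., Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39, 1720–1747.

Csiszár, I. (1967). Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungar.* 2, 299–318.

Cuesta-Albertos, J.A., Fraiman, R., Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 201–209.

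Delecroix, M., Härdle, W., Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86, 213–226.

Diks, C., Panchenko, V., van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. *J. Econometrics* 163, 215–230.

Ferraty, F., Peuch, A., Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris* 336, 1025–1028.

Gneiting, T., Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econom. Statist.* 29, 411–422.

Hjort, N.L., Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* 24, 1619–1647.

Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Yin, X., Cook, R.D. (2005). Direction estimation in single-index regressions. *Biometrika* 92, 371–384.
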